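# A Short Proof That Back Propagation Can Fail to Separate

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Brady, Raghavan and Slawny gave linearly separable families of unit vectors in the plane for which the squared error of a one-layer network has a single critical point, a global minimum that does not separate the two classes. We give a short and complete proof of this theorem. At a critical point, the positive and negative residuals must interlace around the unit circle, and this bounds the weights independently of the number of inputs. The rest is calculus on a fixed compact set. One argument covers both repeated and distinct inputs. We also give brief proofs for their other examples, and a hidden layer example that needs no numerical computation.**

## I. Introduction

*Back propagation* (BP) trains a network by gradient descent on a sum of squared errors. On a linearly separable problem the perceptron procedure always finds separating weights. Brady, Raghavan and Slawny [3] showed that BP has no such guarantee, and that local minima are not the only obstacle. Their main theorem (Examples 2 and 3 of [3]) exhibits separable problems, with inputs of equal length, whose error function has exactly one critical point. That point is the global minimum, and it does not separate.

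The difficulty is to exclude critical points with very large weights, where a sigmoid saturates and perturbation arguments fail. The proof sketched in [3] divides weight space into polyhedral cells, applies the Farkas–Minkowski theorem, estimates the direction of the gradient at infinity, and follows integral curves back to a bounded region. Distinct inputs require a further argument, which is omitted there. We work on the circle of inputs instead, where a single pair of inputs bounds the weights.

Section II fixes notation, and Section III treats the four-vector example with a nonseparating local minimum. Section IV contains the main theorem. **Its entire proof is Section 4.2 together with the lemma in Appendix I.** Section V treats hidden layers, and the last section discusses earlier work. The examples are numbered as in [3].

## II. Formulation of the Problem

An input is written $x=(\tilde x,1)$ and a weight vector $w=(\tilde w,\theta)$, where $\theta$ is the bias. A problem is a finite family $I=I^+\cup I^-$ of inputs, with repetitions allowed. The vector $w$ *separates* $I$ if $w\cdot x>w\cdot y$ for all $x\in I^+$ and $y\in I^-$.

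The activation function $f$ is continuous and strictly increasing. We call it *smooth* if it is twice continuously differentiable with $f'>0$, which is the hypothesis used for uniqueness in [3, Appendices I and II]. The teachers are $t^\pm=f(u^\pm)$, with $\Delta=u^+-u^->0$. For $x\in I^\pm$ put $u_x=u^\pm$, and call
$$r_x=w\cdot x-u_x$$
the *residual* of $x$. With $\ell^\pm(z)=\frac12(f(z)-t^\pm)^2$, the error is
$$E(w)=\sum_{x\in I^+}\ell^+(w\cdot x)+\sum_{x\in I^-}\ell^-(w\cdot x).$$
By monotonicity, an input with $|r_x|\ge\gamma>0$ contributes at least
$$\eta(\gamma)=\min\{\ell^+(u^+\pm\gamma),\ \ell^-(u^-\pm\gamma)\}>0. \tag{1}$$
If $f$ is differentiable with $f'>0$, then
$$\nabla E(w)=\sum_{x\in I}g_x\,x,\qquad \operatorname{sign}g_x=\operatorname{sign}r_x, \tag{2}$$
where $g_x=(f(w\cdot x)-f(u_x))f'(w\cdot x)$.

Examples 1–3 are built from two positive inputs $a,b$ and a negative input $c$:
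$$a=(1,0,1),\qquad b=(0,1,1),\qquad c=(-1,0,1).$$
These form a basis of $\mathbb R^3$. Their error
$$E_0(w)=\ell^+(w\cdot a)+\ell^+(w\cdot b)+\ell^-(w\cdot c)$$
therefore vanishes at just one point,
$$w_0=\tfrac12(\Delta,\ \Delta,\ u^++u^-).$$
For smooth $f$, (2) shows that $w_0$ is the only critical point of $E_0$. The Hessian there is $f'(u^+)^2(aa^T+bb^T)+f'(u^-)^2cc^T$, which is positive definite.

Each example has one additional positive input $s$, called the *spoiler*.

## III. Nonseparating Local Minimum

*Example 1.* The inputs are $a,b,c$ and $s=(0,-\lambda,1)$. They are separated by $(1,0,0)$.

*Suppose that $f$ is bounded below, and let $B$ be a closed ball of radius $\rho<\Delta/2$ about $w_0$. For all large $\lambda$, the error has a local minimum inside $B$, and no point of $B$ separates.*

On $B$ we have $w_2\ge\Delta/2-\rho>0$, so $w\cdot s\to-\infty$ uniformly as $\lambda\to\infty$. Thus eventually $w\cdot s<w\cdot c$ throughout $B$. Also, $E$ converges uniformly on $B$ to $E_0$ plus a constant. Hence $E$ is eventually smaller at $w_0$ than anywhere on the boundary, and its minimum over $B$ is interior. ∎

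Suppose in addition that $f$ is smooth and that $zf'(z)$ and $z^2f''(z)$ tend to $0$ as $z\to-\infty$, as they do for the logistic function. Then the Hessians also converge uniformly. For small $\rho$ and large $\lambda$, $E$ is therefore strictly convex on $B$, and this minimum is its only critical point there.

## IV. Nonseparating Global Minimum

### 4.1. Examples 2 and 3

Put $\sigma=1/\sqrt2$ and $s=(-\sigma,-\sigma,1)$. An *$(n,\delta)$-problem* consists of this spoiler and three clusters of $n$ inputs each, all with $|\tilde x|=1$. The clusters lie within distance $\delta$ of $a$, $b$ and $c$, respectively. The first two are positive and the third is negative.

In Example 2, each cluster consists of $n$ copies of its center. In Example 3, the copies are rotated through the angles $0,\epsilon,\dots,(n-1)\epsilon$ to make them distinct. This is an $(n,\delta)$-problem whenever $(n-1)\epsilon\le\delta$.

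**Theorem.** *For every $\rho>0$ there are $\delta>0$, $\eta>0$ and $n_0$ such that every $(n,\delta)$-problem with $n\ge n_0$ is separable and has the following properties.*

*(a) $E$ attains its global minimum. Every global minimizer lies within $\rho$ of $w_0$ and fails to separate. Every separating $w$ has $E(w)\ge\eta n$.*

*(b) If $f$ is smooth, $E$ has exactly one critical point. It is the strict global minimum, and it fails to separate.*

In particular, the minimizer tends to $w_0$ as $n\to\infty$ and $\delta\to0$. The statement of Example 3 in [3] mentions only $\epsilon\to0$ at this point. One needs $n\to\infty$ as well, because in Example 2 the spoiler makes $\nabla E(w_0)\ne0$ for each $n$.

### 4.2. Proof of the Theorem

Take $\delta\le1/10$. Then $(1,0,0)$ separates the problem, and the two classes are at distance at least $1/2$ from each other.

Let $B$ be the closed ball of radius $\rho$ about $w_0$. We are free to decrease $\rho$. Since
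$$w_0\cdot(c-s)=\tfrac12(\sqrt2-1)\Delta>0,$$
we may take $\rho$ and $\delta$ so small that $w\cdot y>w\cdot s$ for all $w\in B$ and $y\in I^-$. Then no point of $B$ separates. If $f$ is smooth, we also take $\rho$ so small that the Hessian of $E_0$ is positive definite throughout $B$.

*(a)* Let $w\notin B$ and put $v=w-w_0$. The coordinates of $v$ are
$$v_1=\tfrac12(v\cdot a-v\cdot c),\qquad v_3=\tfrac12(v\cdot a+v\cdot c),\qquad v_2=v\cdot b-v_3,$$
so $|v\cdot p|\ge|v|/3$ for some $p\in\{a,b,c\}$. Each of the $n$ inputs $x$ in the cluster of $p$ has $r_x=v\cdot p+w\cdot(x-p)$. Hence
$$|r_x|\ge(\tfrac13-\delta)|v|-\delta|w_0|\ge\rho/4$$
once $\delta$ is small in terms of $\rho$ and $|w_0|$. By (1), $E\ge\eta n$ outside $B$, where $\eta=\eta(\rho/4)$.

On the other hand, $E(w_0)/n\to E_0(w_0)=0$ as $\delta\to0$ and $n\to\infty$. For small $\delta$ and large $n$, the minimum of $E$ over $B$ is therefore less than $\eta n$. It is the global minimum, and (a) follows.

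*(b)* By Lemma 1 (Appendix I), all critical points of $E$ lie in a compact set $K$ that depends only on $u^\pm$. Enlarge $K$ to contain $B$.

The function $E/n$ is an average of $n$ copies of $E_0$, in each of which $a,b,c$ have been moved by at most $\delta$, plus the term $\ell^+(w\cdot s)/n$. By uniform continuity, its gradient and Hessian tend to those of $E_0$ as $\delta\to0$ and $n\to\infty$. The convergence is uniform on $K$ and uniform in the choice of clusters.

Now $|\nabla E_0|$ has a positive minimum on the compact set $K\setminus\operatorname{int}B$, and the Hessian of $E_0$ is positive definite on $B$. So for small $\delta$ and large $n$, the function $E$ has no critical point outside $B$ and is strictly convex on $B$. It thus has at most one critical point. The global minimizer from (a) is one. ∎

### 4.3. Additional Examples with Nonseparating Global Minima

In the next two examples the dimension grows with $n$. The assertion of [3] is that *every separating vector has error at least a positive constant times $n$*. In both, the inputs other than $s$ can be fitted exactly, with an error at $s$ that is independent of $n$. So for large $n$ no separating vector is a global minimizer. We suppress the final coordinate $1$ of the inputs.

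*Example 4 (Boolean vectors).* Let $\xi$ range over $\{0,1\}^{m-3}$, and put $n=2^{m-3}$. The positive inputs are $(1,1,0,\xi)$, $(1,1,1,\xi)$ and $s=(0,0,1,0,\dots,0)$. The negative inputs are $(1,0,0,\xi)$ and $(0,1,0,\xi)$. The weights $(1,1,2,0,\dots,0)$ separate. The weights $(\Delta,\Delta,0,\dots,0)$ with bias $u^--\Delta$ fit every input except $s$.

Comparing $s$ with $(1,0,\dots,0)$ shows that any separating $w$ has $w_3>w_1$. Then for every $\xi$,
$$r_{(1,1,1,\xi)}-2r_{(1,1,0,\xi)}+r_{(0,1,0,\xi)}=w_3-w_1+\Delta>\Delta .$$
One of these three residuals exceeds $\Delta/4$ in absolute value, so $E(w)\ge n\,\eta(\Delta/4)$. ∎

*Example 5 (Higher dimensions).* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. The positive inputs are $a_k=(1,0,e_k)$, $b_k=(0,1,e_k)$ and $s=(-\sigma,-\sigma,e_1)$. The negative inputs are $c_k=(-1,0,e_k)$. The first coordinate separates, and $w_0$, with zero weights on the new coordinates, fits every input except $s$.

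For every $k$ we have $s-c_1=\frac12(a_k-c_k)-\sigma(b_k-c_k)$. A separating $w$ therefore satisfies
$$\tfrac12r_{a_k}-\sigma r_{b_k}+(\sigma-\tfrac12)r_{c_k}>(\sigma-\tfrac12)\Delta .$$
One of these three residuals exceeds $\Delta/7$ in absolute value, so $E(w)\ge n\,\eta(\Delta/7)$. ∎

## V. Example 6: Hidden Layer Networks

Let $f(z)=1/(1+e^{-z})$. A network with two inputs and two hidden units has output $f(N_w(x))$, where
$$N_w(x)=v_1h_1+v_2h_2+v_0,\qquad h_j=f(w^j\cdot x),$$
and $w\in\mathbb R^9$ lists all the weights. It separates if its outputs on $I^+$ all exceed its outputs on $I^-$.

*There is a linearly separable problem for which this network has a nondegenerate local minimum that does not separate.*

We follow the scheme of [3], but choose the inputs so that no determinant has to be computed. Let $w_*$ be the weights for which
$$h_j=f(x_j),\qquad N=\Delta(h_2-h_1)+\tfrac12(u^++u^-).$$
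The output equals $t^\pm$ on the curve $h_2-h_1=\pm\frac12$. With $L=\log3$, let $\Gamma^\pm$ be a short arc of this curve about the point $\pm(-L,L)$, and let $\tilde s=(2L,-L)$. The linear function $2x_1+3x_2$ is positive on $\Gamma^+$ and at $s$, and negative on $\Gamma^-$. At $s$, however, $h_2-h_1=\frac14-\frac9{10}<-\frac12$, so the output there is below $t^-$.

We claim that the nine components of $\nabla_wN$ at $w_*$ are linearly independent functions on $\Gamma^+\cup\Gamma^-$. Up to nonzero constant factors they are
$$1,\quad h_j,\quad h_j(1-h_j),\quad x_1h_j(1-h_j),\quad x_2h_j(1-h_j)\qquad(j=1,2).$$
A linear relation has the form $Q+P_1x_1+P_2x_2=0$. Here $P_i=A_ih_1(1-h_1)+B_ih_2(1-h_2)$, and $Q$ is a polynomial in $h_1,h_2$ of degree at most two with no $h_1h_2$ term.

On $\Gamma^+$ write $(h_1,h_2)=(\tau,\tau+\frac12)$, and recall that $x_j=\log\frac{h_j}{1-h_j}$. By analyticity, the relation holds for all $0<\tau<\frac12$. At $\tau=0$, every term is analytic except possibly $P_1\log\tau$. Since the logarithm is not meromorphic there, $P_1(\tau,\tau+\frac12)$ vanishes identically. The endpoint $\tau=\frac12$ gives the same conclusion for $P_2$. Evaluating at $\tau=0$ and $\tau=\frac12$ yields $A_i=B_i=0$.

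Thus $Q$ vanishes on both lines $h_2-h_1=\pm\frac12$, so it is a constant multiple of $(h_2-h_1)^2-\frac14$. Having no $h_1h_2$ term, it is zero. This proves the claim.

We can therefore choose nine inputs on $\Gamma^+\cup\Gamma^-$ whose vectors $\nabla_wN$ form a basis, and label each by its arc. Both arcs are used, since $1,h_1,h_2$ are dependent on either arc alone. The error $E_*$ of these inputs vanishes at $w_*$, with positive definite Hessian $\sum_xf'(u_x)^2\,\nabla_wN\,(\nabla_wN)^T$.

Take a closed ball about $w_*$ on which the Hessian stays positive definite and the output at $s$ stays below the outputs on $I^-$. Repeat each of the nine inputs $n$ times and add $s$. On this ball $E/n\to E_*$ uniformly, with two derivatives. For large $n$, the minimum of $E$ over the ball is interior and nondegenerate, and it does not separate. ∎

## VI. Comments

The main theorem, Examples 1–5, the spoiler construction and the comparison of $E/n$ with $E_0$ are due to Brady, Raghavan and Slawny [3]. Theirs is the only earlier argument for the uniqueness statement that we know. The simplification here is Lemma 1, whose bound does not depend on the number of inputs or on their spacing within a class. This is why Example 3 needs no more work than Example 2, and why the cluster width $\delta$ can stay fixed as $n$ grows.

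The lemma also avoids inequality (14) of [3], which asserts a positive lower bound, near infinity, on the cosine between the gradient and the radial direction. That bound fails in Example 2 for the logistic function. Choose $v$ orthogonal to $s$ but to none of $a,b,c$, and choose $w$ with $w\cdot s\ne u^+$. Along $w+\lambda v$ the gradient tends to a nonzero multiple of $s$, so the cosine tends to zero. The conclusion that BP converges to the nonseparating minimum is nevertheless correct for the gradient flow. Appendix II proves this, and also shows that uniqueness can fail if $f$ is only continuously differentiable.

Wittner and Denker [9] independently gave related counterexamples for networks without hidden units. Sontag and Sussmann [7], and Auer, Herbster and Warmuth [2], constructed nonglobal local minima for a single neuron. Under other assumptions on the cost or the teachers, Sontag and Sussmann [8] and Gori and Tesi [5] obtained positive results for separable data.

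Several devices used here are borrowed. Pairing the gradient with a separating vector is standard in those positive results; we apply it to the signs of the residuals in place of the class labels. The alternation of least squares residuals is classical in approximation theory. The use of singularities to prove independence of the weight derivatives of a sigmoidal network goes back at least to Fukumizu [4]. The boundedness of trajectories in Appendix II is a continuous-time analog of results on successive projections by Aharoni, Duchet and Wajnryb [1] and Meshulam [6]. None of the results of these papers is assumed in our proofs.

## Appendix I: A Bound on the Critical Points

**Lemma 1.** *Let $f$ be differentiable with $f'>0$. Suppose that all $\tilde x$ lie on the unit circle, that $I^+$ contains three distinct points, that $I^-$ is nonempty, and that the two classes are at distance at least $d>0$. Then every critical point $w=(\tilde w,\theta)$ of $E$ satisfies*
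$$|\tilde w|\le 2\Delta/d^2,\qquad u^--|\tilde w|\le\theta\le u^++|\tilde w|.$$

*Proof.* Let $P$ and $N$ be the sets of inputs with positive and negative residual. The residuals cannot all vanish, because an affine function equal to $u^+$ at three points of a circle is constant. The last coordinate of (2) gives $\sum g_x=0$, so both $P$ and $N$ are nonempty.

No line strictly separates $P$ from $N$. Otherwise some $v$ would have $v\cdot x>0$ on $P$ and $v\cdot x<0$ on $N$, and (2) would give $v\cdot\nabla E(w)>0$.

Rotate the plane so that $w\cdot x=|\tilde w|\,h(x)+\theta$, where $h(x)$ is the height of $\tilde x$. Cut the circle into its closed left and right halves. Suppose that on each half every point of $P$ were higher than every point of $N$. Then $P$ and $N$ would occupy disjoint arcs, and a chord would strictly separate them. So one half contains points $x\in N$ and $y\in P$ with $h(x)\ge h(y)$. For these points,
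$$u_y<w\cdot y\le w\cdot x<u_x. \tag{3}$$
This forces $u_y=u^-$ and $u_x=u^+$, and hence $|x-y|\ge d$.

Let $0\le\phi\le\psi\le\pi$ be the angles of $x$ and $y$ measured from the top of the circle. Then
$$h(x)-h(y)=2\sin\frac{\psi+\phi}2\,\sin\frac{\psi-\phi}2\ \ge\ 2\sin^2\frac{\psi-\phi}2=\frac{|x-y|^2}2 .$$
By (3), $|\tilde w|\,d^2/2\le w\cdot(x-y)<\Delta$. The bound on $\theta$ also follows from (3), since $|w\cdot x-\theta|\le|\tilde w|$. ∎

## Appendix II: Two Complements to the Theorem

### A. Convergence from Every Initial Point

*Under the hypotheses of part (b), every solution of $\dot w=-\nabla E(w)$ converges to the nonseparating minimum.*

The limit points of a bounded gradient trajectory are critical, so it suffices to prove boundedness. Consider the finitely many subspaces $M=J^\perp$ of $\mathbb R^3$ with $J\subseteq I$, including $\mathbb R^3$ itself. Let $\pi_M$ be the orthogonal projection onto $M$, and let $\kappa$ be the least nonzero value of $|\pi_Mx|$ over all such $M$ and all $x\in I$. Choose $0=C_0<C_1<C_2<C_3$ with
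$$\kappa\sqrt{C_{j+1}-C_j}>\sqrt{2C_j}+\max|u^\pm|,$$
and put
$$V(w)=\max_M\big(|\pi_Mw|^2+C_{\operatorname{codim}M}\big)\ \ge\ |w|^2 .$$

Suppose that the maximum is attained at $M$, of codimension $j$, and put $v=\pi_Mw$. Comparing $M$ with $\mathbb R^3$ gives $|w-v|^2\le C_j$. Since $|x|=\sqrt2$, it follows that
$$|r_x-v\cdot x|\le\sqrt{2C_j}+\max|u^\pm|.$$
If $\pi_Mx\ne0$, comparing $M$ with $M\cap x^\perp$ gives $(v\cdot x)^2/|\pi_Mx|^2\ge C_{j+1}-C_j$, so $r_x$ and $v\cdot x$ have the same sign. If $\pi_Mx=0$, then $v\cdot x=0$. By (2),
$$\frac{d}{dt}|\pi_Mw|^2=-2\sum_xg_x\,(v\cdot x)\le0 .$$
This holds for every maximizing $M$. Hence $V$ does not increase along the trajectory, which is therefore bounded and defined for all $t\ge0$. ∎

### B. The Smoothness Hypothesis

If $f$ is only continuously differentiable, with $f'>0$, the gradient comparison in Section 4.2 still places every critical point in $B$, so none of them separates. However, *there is such an $f$ for which Example 2 has more than one critical point for every large $n$.*

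Take $u^\pm=\pm1$, so that $z_0=w_0\cdot s=-\sqrt2$. Choose a positive continuous $f'$ that equals $1$ near $\pm1$ and satisfies $f'(z_0+y)=1+y\sin(y^{-2})$ for small $y>0$. Define $v$ by $(aa^T+bb^T+cc^T)v=\mu s$, with $\mu>0$ chosen so that $v\cdot s=1$. For small $y>0$,
$$\nabla E(w_0+yv)=\Big[n\mu y-\big(D-y+o(y)\big)\big(1+y\sin(y^{-2})\big)\Big]s,$$
where $D=t^+-f(z_0)>0$ and the $o(y)$ term does not depend on $n$. With $\xi=1/y$, the gradient vanishes when
$$\xi+\sin(\xi^2)+o(1)=(n\mu+1)/D .$$
Let $\xi$ range within $\frac12$ of the right-hand side. On this interval $\sin(\xi^2)$ alternates between $1$ and $-1$ a number of times that tends to infinity with $n$. For large $n$, each alternation gives a solution by the intermediate value theorem. ∎
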